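# Lower bounds for proper learning of DNF from the number of satisfied terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact learning of DNF formulas from *counting queries*, which return the number of terms satisfied by an assignment. Nakamura and Abe asked whether such queries make DNF learnable, and gave polynomial time proper algorithms for monotone and unate formulas. We show that for general formulas no proper algorithm runs even in quasipolynomial time. Any randomized algorithm that learns $n$-term DNF on $n$ variables from counting and equivalence queries, with DNF hypotheses, must make $2^{2^{\Omega(\sqrt{\log n})}}$ queries or use a hypothesis with that many terms. The bound is unconditional, and it holds although these queries suffice for polynomial time learning when the hypotheses are automata. It also applies to linear combinations of terms with nonnegative coefficients. In addition, we show that even if the function counting the satisfied terms is given explicitly, an equivalent DNF cannot be found in quasipolynomial time unless NP has randomized quasipolynomial time algorithms. Both results are obtained by turning Li's single-valued algorithm for range avoidance into an identity between sums of terms.

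## 1. Introduction

This paper concerns the problem of learning a DNF formula from a teacher who, for any assignment, reports how many terms of the formula are satisfied. We call this a *counting query*. The learner may also make equivalence queries. It is *proper* if its hypotheses are DNF formulas, which we allow to be much larger than the target.

Whether DNF is learnable from counting queries is the question that motivated the work of Nakamura and Abe [14]. They showed that a nonnegative linear combination of $s$ monotone terms on $n$ variables can be identified with $O(ns)$ queries for its values. With the help of equivalence queries they extended this to unate combinations. Schapire and Sellie [17] gave a proper polynomial time algorithm for monotone terms with arbitrary coefficients.

For general terms the question has a positive answer if properness is given up. A sum of $s$ terms is computed by a multiplicity automaton with $O(ns)$ states, and such automata are learnable in polynomial time from value and equivalence queries [3]. A Boolean counterexample to the support of an automaton is also a counterexample to its values. The counting function can therefore be learned, and it is natural to expect that terms can be extracted from it, as they are in the unate case.

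In this paper we show that they cannot. Every proper algorithm for $n$-term DNF on $n$ variables needs $2^{2^{\Omega(\sqrt{\log n})}}$ queries or hypotheses of that size (Theorem 3.1). This function grows faster than $2^{(\log n)^c}$ for every constant $c$. The algorithm may be randomized and computationally unbounded. The same bound holds for nonnegative linear combinations of terms, so the unateness assumption in [14] cannot be removed (Corollary 3.1).

One might try to avoid the bound by using automata during learning and converting to DNF at the end. We show that the conversion is intractable. Under quasipolynomial time reductions, it is NP-hard to distinguish the counting function of an $n$-term DNF from a function whose support requires $2^{2^{\Omega(\sqrt{\log n})}}$ terms (Theorem 4.1 and Corollary 4.1).

Earlier lower bounds for proper learning of DNF concern weaker queries. With equivalence queries alone, Angluin [2] proved a superpolynomial bound, and Hellerstein et al. [9] showed that the complexity is $2^{\tilde\Theta(\sqrt n)}$. With membership queries added, Hellerstein and Raghavan [11] proved superpolynomial bounds for hypotheses only slightly larger than the target. Feldman [6], extending [1], proved NP-hardness of proper PAC learning with membership queries. Our bound applies in particular to membership queries, the setting of a question raised in [10]. Counting queries pose a further difficulty: the possible targets must agree in the exact number of satisfied terms, even at assignments where all of them are plainly true.

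We meet this difficulty with a procedure that finds a canonical value missed by a map from $N$ points to $N^2$ points. The procedure is due to Korten [12] and goes back to a diagonal argument of Paris, Wilkie and Woods [15]. Li [13], following Chen, Hirahara and Ren [4], showed that its history has a short, unique description that can be verified by local checks. We express this uniqueness as an identity between sums of terms, and from the identity we build many DNF formulas with almost the same counting function.

## 2. Preliminaries

A *literal* is a Boolean variable $x$ or its negation $\bar x=1-x$. A *term* is a product of literals, regarded as a $0/1$-valued function. Products that are identically zero are dropped from sums. A *multiple* of a term is its product with further literals. A *sum of terms* has all coefficients equal to $1$, with repetitions allowed. For any literals $\ell_1,\dots,\ell_j$ we have

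$$1=\ell_1\cdots\ell_j+\sum_{i=1}^{j}\ell_1\cdots\ell_{i-1}\bar\ell_i. \tag{1}$$

An *$s$-term DNF* $\Phi$ is a disjunction of at most $s$ distinct terms. Its *counting function* $\#\Phi$ is their arithmetic sum.

Let $G=t_1+\dots+t_s$ be a sum of terms on $n_0$ variables, and let $n\ge n_0+2s$. Then $G$, viewed as a function of $n$ variables, is the counting function of an $n$-term DNF. To see this, replace each $t_i$ by the two terms $t_ix_i'$ and $t_i\bar x_i'$, where $x_i'$ is a new variable. We refer to this as *padding*.

A counting query at $x$ returns $\#\Phi(x)$, where $\Phi$ is the target. An equivalence query with a DNF $H$ returns "yes" if $H$ and $\Phi$ define the same Boolean function. Otherwise it returns an assignment of the teacher's choice at which they differ. The learner succeeds if it outputs any DNF equivalent to $\Phi$; it need not reproduce the counts. Logarithms are binary, and $[k]=\{1,\dots,k\}$.

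## 3. A lower bound on the number of queries

**Theorem 3.1.** *There is a constant $\delta>0$ such that the following holds for all large $n$, with*
$$r(n)=2^{2^{\delta\sqrt{\log n}}}.$$
*Consider a randomized algorithm that makes at most $r(n)$ counting and equivalence queries, and whose hypotheses and output are $r(n)$-term DNF formulas. There are an $n$-term target on $n$ variables and a choice of counterexamples for which it succeeds with probability at most $1/r(n)$.*

We prove the theorem through four lemmas. As in the certificate method of [10], the teacher answers according to a fixed function $F$ whose support has no small DNF. The actual target depends on a random secret $\alpha$. At each assignment, its counting function equals $F$ with overwhelming probability.

The starting point is simple. An assignment describes a table with $N$ rows, whose entries come from a set of $N^2$ values. The secret selects one cell in each row, so some value is missed by the selected cells. We could give the target one term for each value, asserting that it is missed. But the number of satisfied terms would then depend on $\alpha$. Taking only the first missed value does not help directly, since its term would have to certify that all earlier values occur. Lemma 3.2 provides a better choice of value. Lemma 3.1 controls the count at assignments that describe no table at all.

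### 3.1. Forbidden terms

Let $\mathcal A$ be a set of terms on $n_0\ge2$ variables, called *forbidden*, and put
$$V=\sum_{A\in\mathcal A}A.$$
A term is *bad* if it is a multiple of a forbidden term. We write $G\equiv_m H$ if the function $G-H$ is a sum of at most $m$ bad terms, each with a sign $+$ or $-$. We call $m$ the *cost*.

Costs add when congruences are added or chained. Multiplying a congruence by a term does not increase its cost. By (1),

$$t\equiv_j t\ell_1\cdots\ell_j\quad\text{if each } t\ell_1\cdots\ell_{i-1}\bar\ell_i\text{ is bad or zero}. \tag{2}$$

These congruences are Nullstellensatz derivations. The next lemma converts them into sums of subcubes of the kind studied in [7].

**Lemma 3.1.** *If $G\equiv_m H$ and $H$ is a sum of at most $m$ terms, then $G+mV$ is a sum of at most $m(1+|\mathcal A|+n_0)$ terms.*

**Proof.** Write $G+mV=H+mV+\sum\pm t$, with at most $m$ bad terms $t$. The sum $mV$ contains $m$ copies of every forbidden term. Pair each $t$ with its own copy of a forbidden term $A$ of which it is a multiple. Then $A+t$ is a sum of two terms, and $A-t$ is a sum of at most $n_0$ terms by (1). The terms of $H$ and the unpaired copies account for the rest. □

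### 3.2. Selecting a missed value

Let $N=2^h$, and let $q\le N^9$ be a power of two. Put
$$U=\{0,1\}^h,\qquad C=U\times U,\qquad I=\{0,1\}^{\log q},$$
and order $U$ lexicographically. A *cell* is an element of $U\times I$. A *table* is a map $y$ from cells to $C$. A *secret* is a map $\alpha:U\to I$.

We call a quantity *small* if it is $N^{O(h)}$, with a constant independent of $\alpha$ and of all indices. We write $\equiv$ for a congruence of small cost.

Introduce a variable $e_\gamma$ for each partial map $\gamma$ from cells to $C$ that is defined on at most $2h$ cells. A table $y$ determines the assignment $e(y)$ in which $e_\gamma=1$ exactly when $y$ extends $\gamma$. We forbid the following terms.

* **(F1)** Every term of at most three literals in these variables that vanishes at $e(y)$ for all tables $y$.
* **(F2)** The term $\prod_{c\in C}\bar e_{\kappa\mapsto c}$, for each cell $\kappa$.

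The numbers of variables and of forbidden terms are small. For a secret $\alpha$ and a value $c\in C$, let
$$M_c=\prod_{u\in U}\bar e_{(u,\alpha(u))\mapsto c}.$$
This term says that the selected cells miss $c$.

**Lemma 3.2.** *For every secret $\alpha$ there are a small number of terms $T_j$, each a multiple of some $M_{c(j)}$, such that $1\equiv\sum_jT_j$.*

**Proof.** Fix $\alpha$ and identify $u\in U$ with the cell $(u,\alpha(u))$. We use only partial maps on these cells, and think of them as restrictions of a map $g:U\to C$.

Call two terms *interchangeable* if each literal of either one follows, on all assignments $e(y)$, from at most two literals of the other. Such terms satisfy $t\equiv tt'\equiv t'$, by (F1) and (2).

Apply (1) to the literals $\bar e_{u\mapsto c}$, $c\in C$. Their product is forbidden, and each other summand is interchangeable with its one positive literal. Hence

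$$1\equiv\sum_{c\in C}e_{u\mapsto c}. \tag{3}$$

Suppose that $|\gamma|<2h$ and that $u$ is outside the domain of $\gamma$. The terms $e_\gamma e_{u\mapsto c}$ and $e_{\gamma\cup\{u\mapsto c\}}$ are interchangeable. Multiplying (3) by $e_\gamma$ therefore gives $e_\gamma\equiv\sum_c e_{\gamma\cup\{u\mapsto c\}}$.

For $w=w_1\cdots w_h\in U$, the *$w$-walk* of $g$ is the sequence $u_0,\dots,u_h$ in which $u_0=w$ and $u_j$ is component $w_j$ of the pair $g(u_{j-1})$. Components are numbered $0$ and $1$. The restriction $\lambda$ of $g$ to $\{u_0,\dots,u_{h-1}\}$ is called a *$w$-trace*. It determines the walk, and we call $u_h$ its *end*.

The $w$-traces are the branches of a decision tree of depth at most $h$ and degree $N^2$. In particular, distinct $w$-traces are incompatible. Starting from $1\equiv e_\emptyset$ and expanding along this tree, we obtain

$$1\equiv\sum_{\lambda\text{ a }w\text{-trace}}e_\lambda. \tag{4}$$

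Now consider the binary tree whose nodes are the bit strings $\nu$ of length at most $h$. Its root is the empty string $\varepsilon$, and its leaves are the elements of $U$. Informally, we label a leaf $w$ with the bitwise complement of the end of the $w$-walk. We label an inner node with the least $u$ for which $g(u)$ is the pair of labels of its children. The root can never be labelled, so the process gets stuck at a pair that $g$ misses.

Formally, we define sets $S(\nu,u)$ of partial maps that contradict the statement "$\nu$ has label $u$". For a leaf $w$, the set $S(w,u)$ consists of the $w$-traces whose end is not the complement of $u$. For an inner node $\nu$ and $c=(c_0,c_1)$, put

$$R(\nu,u,c)=S(\nu0,c_0)\ \cup\ S(\nu1,c_1)\ \cup\ \bigl\{\{u'\mapsto c\}:u'<u\bigr\},$$

$$S(\nu,u)=\bigl\{\gamma\cup\{u\mapsto c\}:\ c\in C,\ \gamma\in R(\nu,u,c),\ \gamma\text{ compatible with }u\mapsto c\bigr\}.$$

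The maps have size at most $h$ at the leaves and gain at most one cell per level, so all have size at most $2h$. Define

$$L_{\nu,u}=\prod_{\gamma\in S(\nu,u)}\bar e_\gamma,\qquad L_\nu=\sum_{u\in U}L_{\nu,u},$$

and, for inner nodes,

$$D_\nu=\sum_{c\in C}L_{\nu0,c_0}L_{\nu1,c_1}M_c.$$

**Claim 3.1.** *The following congruences hold, with a common small bound $m^*$ on their costs.*

1. *$L_w\equiv1$ for every leaf $w$.*
2. *$L_{\nu0}L_{\nu1}\equiv D_\nu+L_\nu$ for every inner node $\nu$.*
3. *$L_\varepsilon\equiv0$.*

**Proof of Claim 3.1.** *Part 1.* By (4), $L_{w,u}\equiv\sum_\lambda e_\lambda L_{w,u}$, where $\lambda$ ranges over the $w$-traces. If the end of $\lambda$ is not the complement of $u$, the summand is zero. Otherwise it is interchangeable with $e_\lambda$, because distinct $w$-traces are incompatible. Summing over $u$ gives $L_w\equiv\sum_\lambda e_\lambda\equiv1$.

*Part 2.* We first check that the terms

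$$e_{u\mapsto c}L_{\nu,u}\qquad\text{and}\qquad e_{u\mapsto c}\prod_{\gamma\in R(\nu,u,c)}\bar e_\gamma$$

are interchangeable. Consider a literal $\bar e_{\gamma\cup\{u\mapsto c'\}}$ of the first, with $\gamma\in R(\nu,u,c')$. It follows from $e_{u\mapsto c}$ if $c'\ne c$, and from $\bar e_\gamma$ if $c'=c$. Next consider a literal $\bar e_\gamma$ of the second. It follows from $e_{u\mapsto c}$ if $\gamma$ is incompatible with $u\mapsto c$. Otherwise it follows from $e_{u\mapsto c}$ and $\bar e_{\gamma\cup\{u\mapsto c\}}$.

By (1),
$$1=M_c+\sum_u e_{u\mapsto c}\prod_{u'<u}\bar e_{u'\mapsto c}.$$
Multiply by $L_{\nu0,c_0}L_{\nu1,c_1}$ and sum over $c$. The interchange just established, followed by (3), gives

$$L_{\nu0}L_{\nu1}\equiv D_\nu+\sum_uL_{\nu,u}\sum_ce_{u\mapsto c}\equiv D_\nu+L_\nu.$$

*Part 3.* Let $w\in U$ and let $\lambda$ be a $w$-trace with walk $u_0=w,u_1,\dots,u_h$. Let $\nu_j$ be the prefix of $w$ of length $j$. We show by downward induction that $\lambda\in S(\nu_j,u_j)$.

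For $j=h$ this holds because $u_h$ differs from its complement. Suppose that it holds for some $j\ge1$, and put $c=\lambda(u_{j-1})$. Component $w_j$ of $c$ is $u_j$, so $\lambda\in R(\nu_{j-1},u_{j-1},c)$. Since $\lambda$ already contains $u_{j-1}\mapsto c$, it belongs to $S(\nu_{j-1},u_{j-1})$.

Thus every $w$-trace lies in $S(\varepsilon,w)$. By (4), $L_{\varepsilon,w}\equiv\sum_\lambda e_\lambda L_{\varepsilon,w}=0$. Summing over $w$ proves part 3. □

**Proof of Lemma 3.2** (*continued*). Put $B_w=0$ at the leaves and
$$B_\nu=B_{\nu0}+L_{\nu0}B_{\nu1}+D_\nu$$
at the inner nodes. When expanded, $B_\nu$ is a sum of terms, each a multiple of some $M_c$. Their number $b_j$ at height $j$ satisfies $b_j\le(N+1)b_{j-1}+N^2$, so it is small. Moreover,

$$1-B_\nu-L_\nu=(1-B_{\nu0}-L_{\nu0})+L_{\nu0}(1-B_{\nu1}-L_{\nu1})+(L_{\nu0}L_{\nu1}-D_\nu-L_\nu).$$

By parts 1 and 2 of the claim, $1\equiv_{m_j}B_\nu+L_\nu$ at height $j$, where $m_0\le m^*$ and $m_j\le(N+1)m_{j-1}+m^*$. Hence $m_h\le(N+2)^hm^*$ is small. Part 3 now gives $1\equiv B_\varepsilon$. □

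### 3.3. A function whose support has no small DNF

A *position* is a triple $p=(c,u,i)\in C\times U\times I$. We abbreviate $e_{(u,i)\mapsto c}$ by $e_p$, and add the following variables.

* For each position $p$ there is a variable $z_p$. The position is *empty* if $e_p=z_p=0$.
* For each position $p$ there is a *pointer* $\pi_p\in I$, given by $\log q$ variables. Thus $[\pi_p=d]$ is a term.
* For each $d\in I$ there are variables $a_d,b_d$. *Flag $d$ is raised* if $a_db_d=1$.

The construction also depends on a family of *tests*, one for each $d\in I$. Test $d$ is a set $\mathcal W_d$ of $N^{O(1)}$ terms in the $z$-variables and in $N^{O(1)}$ further variables private to $d$. A vector $z$ *passes* test $d$ if some setting of the private variables makes all these terms zero. The family is *tolerant* if every $z$ with at most $N^3$ ones passes more than $N$ tests.

We forbid two more kinds of terms.

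* **(F3)** The products of $\bar e_p\bar z_p[\pi_p=d]$ with $\bar a_d$, with $\bar b_d$, and with $a_{d'}b_{d'}$, for all $p$, $d$ and $d'\ne d$.
* **(F4)** The terms $a_db_dW$, for all $d$ and $W\in\mathcal W_d$.

Thus an empty position must point to the only raised flag, and a raised flag requires its test to be passed. Let $V$ be the sum of the terms in (F1)–(F4). For a positive integer $m$, to be chosen later, define

$$\Lambda=1-\sum_{d\in I}a_db_d,\qquad F=\Lambda+mV.$$

The function $F$ does not depend on a secret. For a secret $\alpha$, put
$$Z_c=\prod_{u\in U}z_{(c,u,\alpha(u))}.$$

**Lemma 3.3.** *For every secret $\alpha$, the terms $T_j$ of Lemma 3.2 satisfy*
$$\Lambda+\sum_{j,d}T_jZ_{c(j)}a_db_d\equiv\sum_jT_jZ_{c(j)}.$$

**Proof.** For every position $p$, (F3) gives

$$\bar e_p\bar z_p\Lambda=\sum_d\bar e_p\bar z_p[\pi_p=d]\Bigl(\bar a_d+a_d\bar b_d-\sum_{d'\ne d}a_{d'}b_{d'}\Bigr)\equiv0.$$

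The term $T_j$ contains $\bar e_p$ for every variable $z_p$ of $Z_{c(j)}$. By (1), $T_j-T_jZ_{c(j)}$ is therefore a sum of $N$ terms, each a multiple of some $\bar e_p\bar z_p$. Together with Lemma 3.2 this gives

$$\Lambda\equiv\sum_jT_j\Lambda\equiv\sum_jT_jZ_{c(j)}\Lambda.$$

Expanding the last factor proves the lemma. □

We next define a distribution $P$ on assignments. Choose a table $y$ uniformly, and set $e=e(y)$ and $z_p=1-e_p$. Choose the variables $a_d$, the pointer bits, the private variables and any padding variables independently and uniformly. Finally set $b_d=1-a_d$. No position is empty and no flag is raised, so $V=0$ and $F=1$ on the support of $P$.

Call a term *heavy* if it is satisfied with probability greater than $2^{-N}$ under $P$.

**Lemma 3.4.** *Suppose that the tests are tolerant.*

1. *If a heavy term $t$ is satisfied by an assignment $x$ in the support of $P$, then $x$ can be changed into an assignment $x'$ with $t(x')=1$ and $F(x')=0$.*
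2. *For every DNF $H$ with fewer than $2^N$ terms there is an assignment $x_H$ with $\{H(x_H),F(x_H)\}=\{0,1\}$.*

**Proof.** *Part 1.* Since $t$ is heavy, it involves fewer than $N$ of the independent uniform bits, where $a_d$ and $b_d$ count as one bit.

Suppose that $t$ contains $j$ positive $z$-literals belonging to one cell. They hold with probability $1-j/N^2\le\exp(-j/N^2)$. Different cells are independent, so $t$ contains fewer than $N^3\ln2$ positive $z$-literals in all.

Keep the value of $z_p$ if $z_p$ occurs positively in $t$ or if $t$ involves a bit of $\pi_p$. Set all other $z$-variables to zero. The resulting vector $z'$ has fewer than $N^3\ln2+N\le N^3$ ones. By tolerance, it passes a test $d$ such that $t$ involves neither $a_d$, nor $b_d$, nor a variable private to $d$.

Raise flag $d$, and set its private variables so that all terms of $\mathcal W_d$ vanish. Set $\pi_p=d$ for every pointer not involved in $t$. Leave everything else unchanged, and call the result $x'$.

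Every literal of $t$ still holds. The $e$-variables are unchanged, so the terms in (F1) and (F2) vanish. A position whose pointer is involved in $t$ has kept its values and is not empty. Every other position points to $d$, the only raised flag. Hence the terms in (F3) vanish, and so do those in (F4). Thus $V(x')=\Lambda(x')=0$.

*Part 2.* The terms of $H$ that are not heavy have total probability less than $1$. Choose $x$ in the support of $P$ that satisfies none of them. If $H(x)=0$, take $x_H=x$. Otherwise $x$ satisfies a heavy term of $H$, and we take the assignment $x'$ of part 1. □

### 3.4. The adversary

**Proof of Theorem 3.1.** Take $q=N^7$. Use no private variables, and let

$$\mathcal W_d=\{z_{(c,u,i)}\,z_{(c,u,i\oplus d)}:\ (c,u,i)\in C\times U\times I\}.$$

Each failed test is witnessed by an ordered pair of ones of $z$, possibly equal, and the pair determines $d$. A vector with at most $N^3$ ones therefore fails at most $N^6$ tests. So the family is tolerant.

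For a secret $\alpha$, put

$$Y_{c,d}=\prod_{u\in U}z_{(c,u,\alpha(u))}\,\bar z_{(c,u,\alpha(u)\oplus d)},\qquad E_\alpha=\sum_{j,d}T_jY_{c(j),d}\,a_db_d.$$

By (F4) and (2), $Z_ca_db_d\equiv Y_{c,d}a_db_d$. Lemma 3.3 gives

$$\Lambda+E_\alpha\equiv\sum_jT_jZ_{c(j)}.$$

Choose a small $m$, independent of $\alpha$, that bounds both the cost of this congruence and the number of terms on its right. By Lemma 3.1, $F+E_\alpha$ is a sum of a small number of terms. By padding, there is a constant $\beta$ such that, whenever $n\ge2^{\beta h^2}$,

$$F+E_\alpha=\#\Phi_\alpha$$

for an $n$-term DNF $\Phi_\alpha$ on $n$ variables. Given $n$, take $h=\lfloor\sqrt{(\log n)/\beta}\rfloor$. With $\delta=1/(2\sqrt\beta)$ we have $r(n)\le2^{N/4}$ for large $n$.

The terms $Y_{c,d}$ are rarely satisfied, much as the auxiliary clauses of random resolution [16] are rarely falsified. Fix any assignment $x$ and choose $\alpha$ uniformly. For fixed $c,u,d$, at most half of the indices $i$ satisfy $z_{(c,u,i)}\bar z_{(c,u,i\oplus d)}=1$. Indeed, none do if $d=0$, and otherwise $i$ and $i\oplus d$ cannot both do so. The values $\alpha(u)$ are independent, so $Y_{c,d}(x)=1$ with probability at most $2^{-N}$. There are $N^9$ pairs $(c,d)$, and hence

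$$\Pr_\alpha[\#\Phi_\alpha(x)\ne F(x)]\le N^92^{-N}\qquad\text{for every }x. \tag{5}$$

Fix the assignments $x_H$ of Lemma 3.4, which do not depend on $\alpha$. The teacher for $\Phi_\alpha$ answers an equivalence query $H$ with $x_H$ whenever this is a counterexample. Otherwise it gives any correct answer.

Fix the learner's random bits. Consider an ideal run in which each counting query $x$ is answered by $F(x)$ and each equivalence query $H$ by $x_H$. Stop the run if it exceeds the permitted number or size of queries. Treat the output as one more equivalence query.

This run involves at most $r(n)+1$ assignments, all independent of $\alpha$. If $\#\Phi_\alpha$ agrees with $F$ on all of them, the real run coincides with the ideal one and the learner does not succeed. By (5), the probability of success, over $\alpha$ and the random bits, is at most

$$(r(n)+1)N^92^{-N}\le2^{-N/4}\le1/r(n)$$

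for large $n$. The same bound holds for at least one fixed $\alpha$. □

### 3.5. The case with nonnegative coefficients

In the model of [14, Section 3.4], the target and the hypotheses are nonnegative linear combinations of terms, and equivalence means equality of real-valued functions. Unate targets are learnable in that model with $O(ns)$ queries.

**Corollary 3.1.** *Theorem 3.1 also holds for learning nonnegative linear combinations of at most $n$ arbitrary terms from function value and equivalence queries, with nonnegative linear combinations of at most $r(n)$ terms as hypotheses. It holds even if all coefficients of the target are $1$.*

**Proof.** Use the targets $\#\Phi_\alpha$. For a hypothesis $G$, let $H$ be the disjunction of its terms with positive coefficients. Exactly one of $G$ and $F$ vanishes at $x_H$, so the same adversary applies. □

## 4. The case with the counting function given

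We now remove the restriction on access to the target. In the *recovery problem*, the input is a linear combination $F$ of at most $n$ terms on $n$ variables, with integer coefficients of absolute value at most $n$. It is promised that $F=\#\Phi$ for some $n$-term DNF $\Phi$. The task is to output any DNF equivalent to $\Phi$.

Finding a nonnegative representation of $F$ is akin to the search for Sherali–Adams proofs, whose hardness is studied in [5]. The recovery problem asks for less, since only the support of $F$ has to be represented.

**Theorem 4.1.** *There is a deterministic algorithm that, for all large $k$, maps a 3-CNF $\varphi$ on $k$ variables in time $k^{O(\log k)}$ to a linear combination $F$ of the above form, with $n=k^{O(\log k)}$, such that:*

1. *If $\varphi$ is satisfiable, then $F$ is the counting function of an $n$-term DNF.*
2. *If $\varphi$ is unsatisfiable, then every DNF that is true exactly where $F\ne0$ has at least $2^k$ terms.*

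**Proof.** We use the construction of Section 3.3 with different tests. The secret will encode a satisfying assignment. The idea of using expansion to limit the number of encodings in a sparse vector follows Umans [18].

We need the following theorem of Guruswami, Umans and Vadhan [8]. For all $\ell$ and $2\le K\le2^\ell$ there is a map $\Gamma:\{0,1\}^\ell\times[D]\to[M]$, computable in time polynomial in $\ell$, with $D=O((\ell\log K)^2)$ and $M\le D^2K^2$, such that $|\Gamma(X\times[D])|\ge DK/2$ for every set $X$ of $K$ strings.

Take $\ell=k+1$ and $K=k^{13}$, and represent a string $\rho$ of length at most $k$ by $\rho10^{k-|\rho|}$. For large $k$ we have $D\le k^3$ and $M\le k^{32}$. Choose powers of two $N\in[k^4,2k^4)$ and $q\in[k^{32},2k^{32})$, so that $q\le N^9$. Identify $I$ with $\mathrm{GF}(q)$ and $[M]$ with a subset of $I$. Fix a surjection $u\mapsto(j_u,l_u)$ from $U$ onto $[k]\times[D]$.

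Given $z$ and $c$, call a string $\rho$ of length $j\in[k]$ *$c$-present* if

$$z_{(c,u,\Gamma(\rho,l_u))}=1\quad\text{for all }u\text{ with }j_u=j.$$

**Claim 4.1.** *One can construct in polynomial time monotone circuits $Q_d(z)$, $d\in I$, with the following properties.*

1. *If, for some $c$, all nonempty prefixes of a satisfying assignment of $\varphi$ are $c$-present, then $Q_d(z)=1$ for all $d$.*
2. *If $\varphi$ is unsatisfiable and $z$ has at most $N^3$ ones, then $Q_d(z)=0$ for more than $N$ values of $d$.*

**Proof of Claim 4.1.** The circuit extends present strings one bit at a time, and stores a string $\rho$ at the address $\eta_d(\rho)=\sum_s\rho_sd^s\in I$.

For every $c\in C$, $0\le j\le k$ and $i\in I$ it has a *register* $(c,j,i)$. The register consists of an occupancy wire and $j$ pairs of wires, with one wire for each value of each bit. The *code* of a string $\rho$ of length $j$ turns on the occupancy wire and the $j$ wires corresponding to $\rho$. A register *holds* $\rho$ if at least these wires are on.

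By De Morgan's laws, any circuit $f(\rho)$ gives a monotone circuit $f^+$ of comparable size that computes $f(\rho)$ from the code of $\rho$. By monotonicity, $f^+=1$ whenever the register holds a string with $f(\rho)=1$.

At level $0$, only the registers $(c,0,0)$ are occupied. For each register $(c,j,i)$ with $j<k$ and each bit $b$, form the conjunction of its occupancy wire with

$$\bigwedge_{u:\,j_u=j+1}\ \bigvee_{i'\in I}\Bigl(z_{(c,u,i')}\wedge[\Gamma(\rho b,l_u)=i']^+\Bigr),$$

where the circuits marked $+$ read that register. When this conjunction is $1$, the contents of the register, extended by the bit $b$, are sent to register $(c,j+1,i+bd^{j+1})$. Each register is the wirewise OR of everything sent to it. The output is the OR, over the registers at level $k$, of the conjunction of the occupancy wire with $\varphi^+$. This is a monotone circuit of polynomial size.

For part 1, let $\sigma$ be the satisfying assignment. By induction on $j$, register $(c,j,\eta_d(\sigma_1\cdots\sigma_j))$ holds $\sigma_1\cdots\sigma_j$. The output is therefore $1$.

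For part 2, consider the strings that are $c$-present for some $c$. Their $\Gamma$-values all lie in a set of at most $N^3<8k^{12}$ indices. By expansion, there are fewer than $k^{13}$ such strings when $k$ is large. Two distinct strings of equal length have the same address for at most $k$ values of $d$. Thus, for at least $q-k^{27}>N$ values of $d$, present strings of equal length have distinct addresses.

For such a $d$, induction on $j\ge1$ shows that register $(c,j,i)$ is either all zero or exactly the code of a $c$-present string with address $i$. Since $\varphi$ is unsatisfiable, the output is $0$. □

**Proof of Theorem 4.1** (*continued*). Take the gates of $Q_d$ to have fan-in two. Test $d$ has a private variable $v_G$ for each gate $G$; for an input, $v_G$ denotes the corresponding $z$-variable. The set $\mathcal W_d$ contains:

* $v_{G'}v_{G''}\bar v_G$ for each gate $G=G'\wedge G''$;
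* $v_{G'}\bar v_G$ and $v_{G''}\bar v_G$ for each gate $G=G'\vee G''$;
* $\bar v_G$ for each constant gate $1$;
* $v_G$ for the output gate.

If $Q_d(z)=0$, the true gate values show that $z$ passes test $d$. So if $\varphi$ is unsatisfiable, the tests are tolerant. Part 2 of the theorem follows from Lemma 3.4, since $N\ge k$.

Now let $\sigma$ satisfy $\varphi$, and set
$$\alpha(u)=\Gamma(\sigma_1\cdots\sigma_{j_u},l_u).$$
Fix $c$ and $d$, and evaluate $Q_d$ on the vector whose ones are the variables of $Z_c$. All nonempty prefixes of $\sigma$ are $c$-present, so the output is $1$.

Append to $Z_ca_db_d$, in topological order, the literals $v_G$ for the gates of value $1$. Each step meets the condition of (2), by (F4). The final term contains the output variable and is bad. Hence $Z_ca_db_d\equiv0$, and Lemma 3.3 becomes
$$\Lambda\equiv\sum_jT_jZ_{c(j)}.$$
Take $m=N^{\beta' h}$ for a sufficiently large absolute integer $\beta'$. By Lemma 3.1, $F$ itself is a sum of a small number of terms. Padding to a suitable $n=N^{O(h)}$ proves part 1.

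Finally, $F$ can be written down in time $N^{O(h)}=k^{O(\log k)}$. In particular, a term of at most three $e$-literals involves at most $6h$ cells, so membership in (F1) can be decided by enumeration. □

**Corollary 4.1.** *If a bounded-error randomized algorithm solves the recovery problem in quasipolynomial time, then 3-SAT has a bounded-error quasipolynomial time algorithm. If one solves it in time $2^{2^{o(\sqrt{\log n})}}$, then 3-SAT on $k$ variables can be solved with bounded error in time $2^{k^{o(1)}}$.*

**Proof.** Given $\varphi$, run the recovery algorithm on $F$ for its allotted time. Reject if it outputs no DNF. Otherwise let $H$ be its output. For large $k$, it has at most $2^N/10$ terms.

Draw $x$ from $P$. For each term of $H$ satisfied by $x$, attempt the construction in Lemma 3.4, searching for a suitable $d$ with $Q_d(z')=0$. Reject if $H$ disagrees with the predicate $F\ne0$ at $x$ or at any assignment so constructed. Otherwise accept.

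If $\varphi$ is satisfiable, then $H$ is correct with probability at least $2/3$, and in that case we accept. If $\varphi$ is unsatisfiable, then with probability at least $9/10$ every term of $H$ satisfied by $x$ is heavy. In that case Claim 4.1 and the proof of Lemma 3.4 show that we find a disagreement. The time bounds follow from $\log n=O(\log^2k)$. □

Given $F$, one can answer counting queries in polynomial time. By linear algebra, one can also compare $F$ with a multiplicity automaton and find an assignment at which they differ. Corollary 4.1 therefore covers learners that ask equivalence queries about the counting function with automata as hypotheses, provided that their final output is a DNF.

## 5. Remarks

Table 1 compares our bound with earlier results on learning from counting and equivalence queries. The targets have at most $n$ terms on $n$ variables. The cost is the larger of the number of queries and the size of the hypotheses.

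**Table 1.** Cost of learning from counting and equivalence queries

| Target | Hypotheses | Cost |
|---|---|---|
| Monotone DNF | Sums of monotone terms | $O(n^2)$ [14] |
| Unate DNF | Unate sums of terms | $O(n^2)$ [14] |
| Any DNF | Multiplicity automata | $n^{O(1)}$ [3] |
| Any DNF | DNF | At most $2^{\tilde O(\sqrt n)}$ [9] |
| Any DNF | DNF | At least $2^{2^{\Omega(\sqrt{\log n})}}$ (Theorem 3.1) |

Some limit on hypothesis size is necessary in Theorem 3.1. Without one, the supports of the automata in the third row could be written as DNF formulas, and polynomially many queries would suffice.

A slightly stronger query changes the answer. Yang, Blum and Carbonell [19] study queries for the number of terms that two assignments satisfy in common. Suppose that the learner may choose both assignments, and fixes one of them to be a positive counterexample. As a function of the other assignment, the answer is a unate sum of terms with known orientation, which the algorithm of [14] identifies. Repeating this learns any DNF properly in polynomial time.

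Two questions remain. First, our bound is not of the form $2^{n^{\Omega(1)}}$. The loss occurs in Lemma 3.2, which uses $N^{O(\log N)}$ variables and terms. A version of polynomial size and cost would give such a bound by the same argument, but we do not know whether one exists. Second, the terms of our targets overlap heavily, and the proof does not settle whether disjoint DNF formulas can be learned efficiently with DNF hypotheses.

## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A.R. Klivans and T. Pitassi, The complexity of properly learning simple concept classes, *J. Comput. System Sci.* **74** (2008) 16–34.

[2] D. Angluin, Negative results for equivalence queries, *Mach. Learning* **5** (1990) 121–150.

[3] A. Beimel, F. Bergadano, N.H. Bshouty, E. Kushilevitz and S. Varricchio, Learning functions represented as multiplicity automata, *J. ACM* **47** (2000) 506–530.

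[4] L. Chen, S. Hirahara and H. Ren, Symmetric exponential time requires near-maximum circuit size, in: *Proc. 56th ACM Symp. on Theory of Computing* (2024).

[5] S.F. de Rezende, M. Göös, J. Nordström, T. Pitassi, R. Robere and D. Sokolov, Automating algebraic proof systems is NP-hard, in: *Proc. 53rd ACM Symp. on Theory of Computing* (2021).

[6] V. Feldman, Hardness of approximate two-level logic minimization and PAC learning with membership queries, *J. Comput. System Sci.* **75** (2009) 13–26.

[7] Y. Filmus, M. Mahajan, G. Sood and M. Vinyals, MaxSAT resolution and subcube sums, *ACM Trans. Comput. Logic* **24** (2023).

[8] V. Guruswami, C. Umans and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, *J. ACM* **56**(4) (2009).

[9] L. Hellerstein, D. Kletenik, L. Sellie and R.A. Servedio, Tight bounds on proper equivalence query learning of DNF, in: *Proc. 25th Conf. on Learning Theory* (2012) 31.1–31.18.

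[10] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins, How many queries are needed to learn?, *J. ACM* **43** (1996) 840–862.

[11] L. Hellerstein and V. Raghavan, Exact learning of DNF formulas using DNF hypotheses, *J. Comput. System Sci.* **70** (2005) 435–470.

[12] O. Korten, The hardest explicit construction, in: *Proc. 62nd IEEE Symp. on Foundations of Computer Science* (2021).

[13] Z. Li, Symmetric exponential time requires near-maximum circuit size: simplified, truly uniform, in: *Proc. 56th ACM Symp. on Theory of Computing* (2024); arXiv:2310.17762.

[14] A. Nakamura and N. Abe, Exact learning of linear combinations of monotone terms from function value queries, *Theoret. Comput. Sci.* **137** (1995) 159–176.

[15] J.B. Paris, A.J. Wilkie and A.R. Woods, Provability of the pigeonhole principle and the existence of infinitely many primes, *J. Symbolic Logic* **53** (1988) 1235–1244.

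[16] P. Pudlák and N. Thapen, Random resolution refutations, *Comput. Complexity* **28** (2019) 185–239.

[17] R.E. Schapire and L.M. Sellie, Learning sparse multivariate polynomials over a field with queries and counterexamples, *J. Comput. System Sci.* **52** (1996) 201–213.

[18] C. Umans, Hardness of approximating $\Sigma_2^p$ minimization problems, in: *Proc. 40th IEEE Symp. on Foundations of Computer Science* (1999).

[19] L. Yang, A. Blum and J. Carbonell, Learnability of DNF with representation-specific queries, in: *Proc. 4th Conf. on Innovations in Theoretical Computer Science* (2013).
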